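# Equitable Load k-Center with Arbitrary Lower and Upper Bounds and No Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

In equitable load (**EL**) clustering, every open facility $i$ must serve between $L_i$ and $U_i$ clients. Known approximation algorithms for the $k$-center objective either require a common lower bound or violate the bounds. We give a deterministic polynomial-time $O(\log k\log\log k)$-approximation for **EL** $k$-center with unit-demand clients and *arbitrary* bounds, including prescribed sizes $L_i=U_i$. It opens at most $k$ facilities and violates no bound. The same ratio holds for arbitrary sets of permitted cluster sizes, and for load-dependent costs under a hard budget. The algorithm chooses the loads by dynamic programming over a hierarchy of facility sets. Whenever those loads cannot be realized within a small radius, it uses the failure to improve the hierarchy. We also obtain constant factors without violation when $\max_iL_i\le\min_iU_i$, and when $2L_i\le U_i$ for every $i$. The first case answers an open question on general lower bounds with a uniform upper bound.

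## 1 Introduction

Facilities that provide the same service often differ in scale. A regional hospital needs many patients to justify staying open, while a small clinic needs few and can treat few. A realistic plan therefore gives each facility its own range $[L_i,U_i]$ of acceptable loads. When every client needs timely access, the natural objective is the largest travel distance, which is the $k$-center objective.

Each kind of bound is well understood on its own. Constant factors are known for arbitrary lower bounds (Ahmadian & Swamy, 2016) and for arbitrary upper bounds (Cygan et al., 2012; An et al., 2015). They are also known for both together, provided all lower bounds are equal (Ding et al., 2017; Rösner & Schmidt, 2018).

The starting point of this work is the paper *EL-Clustering* (Anonymous). It merges a lower-bounded solution with an upper-bounded one, for several objectives including $k$-center. The method needs $\max_iL_i\le\min_iU_i$, and it can double the upper bounds. That paper asks whether the violation can be removed and whether general bounds can be handled. For $k$-center, avoiding violation was posed as an open problem even with a uniform upper bound (Gupta et al., 2022).

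General bounds introduce a new obstacle. If $L_i=U_i$, the sizes of the open facilities must add up to exactly the number of clients. Replacing one facility by a neighbor can then force changes throughout the instance, so the local exchanges used by earlier algorithms are unavailable.

In this paper we address both questions for the $k$-center objective. For arbitrary bounds we obtain ratio $O(\log k\log\log k)$ without violation. To our knowledge, no polylogarithmic ratio was known. Under the condition of *EL-Clustering* we obtain a constant ratio without violation. We do not obtain a constant for arbitrary bounds, and we make no claim about $k$-median or $k$-means.

**Organization of the Paper.** Section 2 defines the problem and Section 3 states the results. Section 4 discusses related work, and Section 5 outlines the method. Section 6 gives the main algorithm and its analysis, and Section 7 concludes. Appendix A proves the constant-factor results. Appendix B treats related problems.

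## 2 Notation, Problem Statement, and Background

We are given a set $\mathcal C$ of $n$ unit-demand clients and a set $\mathcal F$ of facilities in a metric $c$. Each facility can be opened at most once. The sets $\mathcal C$ and $\mathcal F$ are arbitrary, so the formulation includes the $k$-supplier problem.

> **EL $k$-Center**
>
> **Input:** $(c,\mathcal C,\mathcal F,k)$ and integers $0\le L_i\le U_i$ for $i\in\mathcal F$.
>
> **Optimization:** minimize $\max_{j\in\mathcal C}c(j,\sigma(j))$ subject to
> - a subset $\mathcal F'\subseteq\mathcal F$ of size at most $k$,
> - an assignment $\sigma:\mathcal C\to\mathcal F'$ with $L_i\le|\sigma^{-1}(i)|\le U_i$ for every $i\in\mathcal F'$.

Our algorithms try every client–facility distance $r$ as a guess for the optimum and return the best feasible solution found. It suffices to analyze the correct guess.

For a guess $r$, let $G$ be the bipartite graph joining client $j$ to facility $i$ when $c(i,j)\le r$. Delete facilities that have no neighbor, and write $N(v)$ for the neighbors of $v$. **From now on, distances count edges of $G$.** A solution of radius $R$ in $G$ has radius at most $Rr$ in $c$. For the correct guess there is a feasible solution $S^*$ of radius $1$ in $G$, and we may assume that it has no empty cluster.

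For a vector $x$ and a set $X$, write $x(X)=\sum_{i\in X}x_i$. Logarithms inside $O(\cdot)$ are taken to be at least $1$.

Section 6 uses no outside result except Hall's theorem. Appendix A also uses the following two.

- If all $L_i=0$, the problem has a polynomial-time $11$-approximation (An et al., 2015).
- The vertices of a connected graph can be ordered, in polynomial time, so that consecutive vertices are at distance at most $3$ (Sekanina, 1960).

## 3 Our Results

The main theorem places no restriction on the bounds.

**Theorem 3.1.** *There is a deterministic polynomial-time $O(\log k\log\log k)$-approximation for **EL** $k$-Center with arbitrary bounds. It opens at most $k$ facilities and satisfies every bound exactly.*

Two conditions on the bounds appear in *EL-Clustering*. Either one alone suffices for a constant factor.

**Theorem 3.2.** ***EL** $k$-Center has a polynomial-time approximation without violation, with ratio*

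*(a) $15$, if $2L_i\le U_i$ for every $i$;*

*(b) $O(1)$, if $\max_iL_i\le\min_iU_i$.*

Part (b) includes general lower bounds with a uniform upper bound, the case left open by Gupta et al. (2022).

The proof of Theorem 3.1 never uses that the permitted loads form an interval. Appendix B extends it to arbitrary permitted loads, to load-dependent costs under a hard budget, and to outliers.

## 4 Additional Related Work

Khuller & Sussmann (2000) gave a $6$-approximation for $k$-center with a uniform upper bound. Friggstad et al. (2016) treated facility location with general lower bounds and a uniform upper bound, violating both. For capacitated $k$-median, the random tree embeddings of Fakcharoenphol et al. (2004) give ratio $O(\log k)$ without violation (Adamczyk et al., 2019). See Dai & Li (2026) for recent results with violation. These embeddings control expected distances, so they give no comparable guarantee for the maximum distance.

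Our hierarchies are related to trees that approximate the cuts of a graph, introduced by Räcke (2002). For graphs with $m$ vertices, Räcke & Shah (2014) showed that trees of quality $O(\log m\log\log m)$ exist, and constructed trees of quality $O(\log^{1.5}m\log\log m)$ in polynomial time. Our harmonic weights adapt their idea of letting the requirement on a cluster depend on its size relative to its parent. We cannot apply their theorem directly, because a client may be adjacent to many facilities and so acts as a hyperedge.

Lemma 6.4 uses region growing, as in Leighton & Rao (1999). Strengthening a relaxation only when rounding fails is the round-or-cut principle of Carr et al. (2000). In our setting the constraints must remain laminar, so we replace constraints rather than accumulate them. Appendix A follows Rösner & Schmidt (2018) and *EL-Clustering* in post-processing a solution that satisfies only the upper bounds.

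## 5 High Level Idea of Our Algorithm

A solution is essentially determined by its load vector $x$, since the best assignment for $x$ is found by matching. In a solution of radius $1$, the load of a facility set $X$ lies between two numbers. It is at least the number of clients adjacent only to $X$, and at most the number adjacent to $X$ at all.

If we impose these conditions only on a laminar family of sets, dynamic programming finds loads that satisfy them together with all size constraints. This step handles the arithmetic of the problem exactly. It remains to find a family whose conditions force a small radius.

We start with a trivial family. If the resulting loads cannot be realized within radius $R$, Hall's theorem gives an overloaded set. We divide its surroundings into $O(\log\log k)$ bands of width $O(\log k)$ and choose a cut inside a sparsely populated band. The imbalance across this cut is large compared with the number of clients near it. The family tolerated this imbalance, so it must represent the cut poorly. We show that *splitting* all its sets along the cut lowers a potential.

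Splitting is expensive if clients near the cut lie on the boundaries of many sets. In that case a second operation, *carving* new small sets around those clients, lowers the potential instead. Carving also ensures that enough clients have all their neighbors in one leaf. Such clients force load to be placed near them, which we need to bound the imbalance from below.

The potential is polynomially bounded, so we eventually obtain realizable loads. The final family only has to work for the one load vector that the dynamic program returns. We therefore never need to approximate a sparsest cut.

## 6 Our Algorithm for EL k-Center

Set
$$\Lambda=\lceil\log_2k\rceil+2,\qquad H=\sum_{i=1}^{\Lambda}\frac1i,\qquad T=\lceil\log_{1.05}(4k^3)\rceil,$$
$$D=32(T+3),\qquad K=\lceil144H\rceil+2,\qquad R=5DK.$$
Then $80\Lambda\le D=O(\log k)$ and $R=O(\log k\log\log k)$.

### 6.1 Constructing and improving a hierarchy

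**Atoms.** Choose clients called *pivots* as follows. Among the clients at distance more than $6$ from all earlier pivots, pick one with the most clients within distance $2$. Repeat until no such client remains.

Assign every facility to a nearest pivot. The facilities assigned to one pivot form an *atom*, which has diameter at most $14$. Distinct pivots lie in distinct clusters of $S^*$, so there are at most $k$ atoms. We identify a set of atoms with its set of facilities.

**Boundaries.** For a facility set $X$, let $\operatorname{in}(X)$ be the number of clients whose neighbors all lie in $X$. Let $\partial X$ be the set of clients with neighbors both inside and outside $X$, and put $b(X)=|\partial X|$. Note that
$$b(X\cup X')\le b(X)+b(X').\tag{1}$$
The load vector of $S^*$ satisfies, for every $X$,
$$\operatorname{in}(X)\le x(X)\le\operatorname{in}(X)+b(X).\tag{2}$$
Fix one neighbor of each client as its *home*, and let $\nu(X)$ count the clients whose home is in $X$. The vector $\nu$ also satisfies (2).

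**Hierarchies.** A *hierarchy* is a rooted tree of nonempty sets of atoms, with integer heights $h$, that has the following properties.

1. The root contains all atoms. The children of a node partition it, and a single child is allowed.
2. The root has height $\Lambda$, the leaves have height $0$, and each child is strictly lower than its parent.
3. Each non-leaf $X$ contains at most $2^{h(X)}$ atoms.
4. Each leaf has diameter at most $D$ in $G$.

A client is *interior* if all its neighbors lie in one leaf.

An integer load vector $x$ *passes* the hierarchy if $x_i\in\{0\}\cup[L_i,U_i]$ for all $i$, at most $k$ loads are positive, and (2) holds at every node. At the root, (2) says that the total load is $n$.

**Potential.** Define
$$\mu(s)=1+\frac1H\sum_{i=s}^{\Lambda}\frac1i\quad(1\le s\le\Lambda+1),\qquad w(t)=\sum_{s=1}^t\mu(s).$$
The function $\mu$ decreases from $2$ to $1$. Exchanging the order of summation gives
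$$w(t)=t\,\mu(t+1)+t/H.\tag{3}$$
For a non-root node $X$, let $t_X$ be the height of its parent minus its own height. The *charge* of client $j$ is
$$\varphi_j=\Lambda\cdot\mathbf 1[j\text{ is not interior}]+\sum_{X\ne\text{root}:\ j\in\partial X}w(t_X).$$
The potential is $\Phi=\sum_j\varphi_j$. We also give client $j$ the *weight* $\omega_j=\varphi_j+\Lambda$.

Along any root-to-leaf path, the values $w(t_X)$ sum to at most $2\Lambda$. There are at most $k$ leaves, and the nodes containing all of $N(j)$ lie on one such path. Hence
$$\Lambda\le\omega_j\le4\Lambda k,\qquad\sum_{X\ne\text{root}:\ X\cap N(j)\ne\emptyset}w(t_X)\le\varphi_j+2\Lambda.\tag{4}$$

**Two local moves.** Let $X$ be a node other than the root or a leaf, with at most $2^{h(X)-1}$ atoms.

- To *dissolve* $X$, delete it and attach its children to its parent.
- To *lower* $X$, reduce its height by one, and merge into it every child that now has the same height.

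If lowering brings $X$ to height $0$, then $X$ is a single atom and merges with its only leaf. Both moves therefore preserve the properties of a hierarchy, and neither changes the leaves.

Algorithms 1 and 2 give the two operations outlined in Section 5.

> **Algorithm 1: Split($Y$)**
>
> **Input:** a hierarchy and a set $Y$ of atoms. Call $Y$ and its complement the two *sides*.
>
> 1. Label each non-leaf $X$ with a side containing at least half of its atoms. Let $X^-$ be the part of $X$ on the other side.
> 2. Label each leaf contained in one side with that side. Give every other leaf its parent's label.
> 3. Replace the tree by its restrictions to the two sides, keeping heights and deleting empty nodes. The copy of the root on its labeled side will be the new root.
> 4. For each $p\in\{0,1\}$, form a candidate as follows.
>    - For every non-root, non-leaf $X$ whose original depth has parity $p$, and with $X^-\ne\emptyset$, lower or dissolve $X^-$, whichever gives the smaller potential.
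>    - If $\text{root}^-$ is nonempty and $p=0$, lower it and attach it to the new root. If it is nonempty and $p=1$, attach its children directly to the new root.
> 5. Return the candidate with the smaller potential.

> **Algorithm 2: Carve($W$)**
>
> **Input:** a hierarchy and a set $W$ of clients.
>
> 1. Let $I$ be the number of interior clients within distance $D$ of $W$. Mark all atoms and clients as *remaining*. All weights refer to the input hierarchy.
> 2. While there is a remaining atom $a$ whose remaining neighbors in $W$ have total weight greater than $\Lambda I/k$:
>    - Put $X_0=\{a\}$. Let $A_t$ be the remaining clients adjacent to $X_t$, and let $X_{t+1}$ be the remaining atoms adjacent to $A_t$.
>    - Take the first $t$ with $\omega(A_{t+1})\le1.05\,\omega(A_t)$.
>    - Record $X_{t+1}$ as a *group* and $A_{t+1}\setminus A_t$ as its *shell*. Remove $X_{t+1}$ and $A_t$ from the remaining objects.
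> 3. Delete the grouped atoms from all non-root nodes, and delete empty nodes. Attach each group to the root as a new leaf.

> **Algorithm 3: Constructing a solution of radius $R$**
>
> 1. Start with the hierarchy in which every atom is a leaf attached to the root.
> 2. Find a load vector $x$ that passes the hierarchy.
> 3. If there is an assignment of radius $R$ with loads $x$, return it.
> 4. Otherwise, use Hall's theorem to find a facility set $V$ such that $x(V)$ exceeds the number of clients within distance $R$ of $V$.
> 5. Let $\delta$ denote distance to $V$. For $q=1,\dots,K$, let $I_q$ count the interior clients in *band* $q$, that is, those with $5D(q-1)<\delta\le5Dq$. Choose $q$ minimizing $I_q$, and put $a=5D(q-1)$.
> 6. For each integer $s\in(a+2D,a+3D]$, let $Y_s$ be the set of atoms containing a facility with $\delta\le s$. Put $W=\bigcup_s\partial Y_s$.
> 7. Replace the hierarchy by whichever of Carve($W$) and the Split($Y_s$) has the smallest potential. Go to line 2.

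We abandon the guess $r$ if there are more than $k$ atoms, if some step fails to produce the stated object, or if line 7 lowers $\Phi$ by less than $1/(24H)$. The analysis shows that this never happens for the correct guess.

### 6.2 Analysis

We first show that the choice of atoms guarantees some interior clients near any set of clients.

**Lemma 6.1.** *In any hierarchy, every client set $A$ has at least $|A|/k$ interior clients within distance $8$.*

*Proof.* Assume $A\ne\emptyset$. Some cluster of $S^*$ contains at least $|A|/k$ clients of $A$. Let $j$ be one of them, so at least $|A|/k$ clients lie within distance $2$ of $j$.

Let $p$ be the first pivot within distance $6$ of $j$. Since $j$ was eligible when $p$ was chosen, at least $|A|/k$ clients lie within distance $2$ of $p$. Their neighbors are within distance $3$ of $p$ and farther than $3$ from every other pivot. These neighbors all lie in the atom of $p$, so the clients are interior. □

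For a non-leaf $X$, let $B(X)$ be the sum of $b(C)$ over its children $C$. By (1), $b(X)\le B(X)$. The next lemma is the reason for the choice of $w$.

**Lemma 6.2.** *Let $X$ be a node other than the root or a leaf, with at most $2^{h(X)-1}$ atoms. Either lowering or dissolving $X$ reduces $\Phi$ by at least $B(X)/(6H)$.*

*Proof.* Write $t=t_X$, $b=b(X)$ and $B=B(X)$. Lowering saves
$$\pi=\sum_Cb(C)\mu(t_C)-b\,\mu(t+1)\ \ge\ B-2b,$$
where $C$ ranges over the children of $X$. If $b<B/3$, this is at least $B/3$ and we are done.

Since $\mu$ is decreasing, dissolving saves
$$b\,w(t)-\sum_Cb(C)\bigl(w(t_C+t)-w(t_C)\bigr)\ \ge\ b\,w(t)-t\sum_Cb(C)\mu(t_C).$$
By (3), the right side equals $t(b/H-\pi)$. Thus one of the two moves saves at least $b/(2H)$. When $b\ge B/3$, this is at least $B/(6H)$. □

We now show that splitting is profitable when the hierarchy permits a large imbalance across a cut of small weight.

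**Lemma 6.3.** *Split($Y$) returns a hierarchy. There is a union of leaves $Z$ of the input hierarchy, containing every leaf inside $Y$ and no leaf disjoint from $Y$, with the following property. For every $x$ passing the input hierarchy, the new potential satisfies*
$$\Phi'\le\Phi+6\,\omega(\partial Y)-\frac{|x(Z)-\nu(Z)|}{24H}.$$

*Proof.* Restriction increases neither sizes nor diameters. Each $X^-$ has at most $2^{h(X)-1}$ atoms, so the moves in line 4 are allowed and both candidates are hierarchies. Let $Z$ be the union of the leaves labeled $Y$.

*The imbalance.* Call a node *flipped* if its label differs from its parent's. The indicator of $Z$ is a constant plus a signed sum of the indicators of the flipped nodes. Both $x$ and $\nu$ have total $n$ and satisfy (2) at each node. Therefore
$$|x(Z)-\nu(Z)|\le\sum_{X\text{ flipped}}b(X).$$

Consider a flipped node $X$ with parent $P$. The part of $X$ on its labeled side is a child of $P^-$. The other part is empty if $X$ is a leaf, because a leaf meeting both sides is never flipped. Otherwise the other part is $X^-$, and $b(X^-)\le B(X^-)$. Applying (1) gives
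$$|x(Z)-\nu(Z)|\le2\sum_{X\text{ non-leaf}}B(X^-),\tag{5}$$
where $B$ is evaluated in the restricted trees.

*The cost of line 3.* A client outside $\partial Y$ has all its neighbors on one side, so its charge does not change. By (4), a client $j\in\partial Y$ has charge at most $\Lambda+2(\varphi_j+2\Lambda)$ in the two trees together. Its charge increases by at most $\varphi_j+5\Lambda$.

*The saving in line 4.* A move at a node affects only the terms for its edges to its parent and children. Moves at depths of the same parity do not interfere, since merging a child into a lowered node preserves the parent height seen by the grandchildren. So their savings add.

For a non-root $X$, Lemma 6.2 gives a saving of $B(X^-)/(6H)$. When $p=0$, lowering and attaching $\text{root}^-$ saves at least $B(\text{root}^-)-2b(Y)$. When $p=1$, attaching its children changes no term.

One parity accounts for at least half of the sum in (5). That candidate saves at least
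$$\frac{|x(Z)-\nu(Z)|}{24H}-2b(Y).$$
Finally, $\varphi_j+5\Lambda+2\le6\omega_j$ for each $j\in\partial Y$, which proves the bound. □

Carving handles the case in which the clients near the cut have large weight.

**Lemma 6.4.** *Carve($W$) returns a hierarchy. Let $I$ be the number of interior clients within distance $D$ of $W$. Either $\omega(W)\le5\Lambda I$, or Carve($W$) reduces $\Phi$ by at least $1/4$.*

*Proof.* We first bound the growth of a group. Atoms have diameter at most $14$, so $A_t$ lies within distance $16(t+1)$ of $W$. For $t\le T$ this is at most $D-8$. Lemma 6.1 and (4) then give
$$\omega(A_t)\le4\Lambda k\,|A_t|\le4\Lambda k^2I.$$
Since $\omega(A_0)>\Lambda I/k$ and $1.05^T\ge4k^3$, growth stops at some $t<T$. The group therefore has diameter at most $14+32T\le D$, and the result is a hierarchy.

Let $A$ be the set of all removed clients. It lies within distance $D$ of $W$. Let $s_j$ be the number of shells containing client $j$. The stopping rule gives
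$$\Lambda\sum_js_j\le\sum_js_j\omega_j\le\omega(A)/20.\tag{6}$$
A removed client has no remaining neighbor, so it is adjacent to no later group. We bound the new charges in two cases.

1. If $j\in A$, its neighbors lie in $s_j+1$ new leaves. Its new charge is zero when $s_j=0$. Otherwise it is at most $\Lambda+2\Lambda(s_j+1)\le5\Lambda s_j$.
2. If $j\notin A$, it is adjacent to exactly $s_j$ new leaves. Its charge is unchanged when $s_j=0$. Otherwise, by (4), it increases by at most $3\Lambda+2\Lambda s_j\le5\Lambda s_j$.

Together with (6), these bounds give
$$\Phi'-\Phi\le-\varphi(A)+\omega(A)/4.$$
If $\varphi(A)>\Lambda|A|/2$, then $\omega(A)<3\varphi(A)$. The potential then falls by at least $\varphi(A)/4\ge1/4$.

Suppose instead that $\varphi(A)\le\Lambda|A|/2$. A non-interior client has charge at least $\Lambda$, so at least half of $A$ is interior. Hence $\omega(A)\le\frac32\Lambda|A|\le3\Lambda I$.

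Every client of $W$ lies in $A$, lies in a shell, or remains and is adjacent to a remaining atom. When the loop ends, clients of the last kind have total weight at most $k\cdot\Lambda I/k$. Using (6),
$$\omega(W)\le1.05\,\omega(A)+\Lambda I\le5\Lambda I.\qquad\square$$

The next lemma combines the two operations.

**Lemma 6.5.** *Each execution of line 7 of Algorithm 3 reduces $\Phi$ by at least $1/(24H)$.*

*Proof.* A client $j\in\partial Y_s$ satisfies $s\le\delta(j)\le s+15$. This has two consequences. Each client belongs to at most $16$ of the sets $\partial Y_s$, and every client within distance $D$ of $W$ lies in band $q$.

By Lemma 6.4, either carving gives the required decrease or $\omega(W)\le5\Lambda I_q$. Assume the latter. Averaging over the $D$ values of $s$ gives one with
$$\omega(\partial Y_s)\le80\Lambda I_q/D\le I_q.\tag{7}$$
Let $Z$ be the set given by Lemma 6.3 for $Y_s$. We show that its imbalance is large. Let $n_V$ be the number of clients with $\delta\le R$, so that $x(V)\ge n_V+1$.

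*A lower bound on $x(Z)$.* A leaf containing a facility with $\delta\le a+D$ lies inside $Y_s$, and hence inside $Z$. In particular, $V\subseteq Z$.

Consider an interior client in a band $q'$ with $1<q'<q$. The leaf containing its neighbors lies inside $Z$. That leaf is disjoint from $V$, because the client has $\delta>5D$. By (2), the load of each leaf is at least the number of clients interior to it. Thus
$$x(Z)\ge n_V+1+\sum_{1<q'<q}I_{q'}.$$

*An upper bound on $\nu(Z)$.* Every leaf in $Z$ contains a facility with $\delta\le s$. So every client with its home in $Z$ has $\delta\le s+D+1\le a+5D$. Such a client is counted in $n_V$ and lies in no band after $q$. Thus
$$\nu(Z)\le n_V-\sum_{q'>q}I_{q'}.$$

Since $q$ minimizes $I_q$, we get $x(Z)-\nu(Z)\ge1+(K-2)I_q$. By Lemma 6.3 and (7), Split($Y_s$) reduces the potential by at least
$$\frac{1+(K-2)I_q}{24H}-6I_q\ \ge\ \frac1{24H}.\qquad\square$$

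We finally bound the running time.

**Lemma 6.6.** *Line 2 of Algorithm 3 always succeeds, and the algorithm runs in polynomial time.*

*Proof.* The loads of $S^*$ pass every hierarchy. To find a passing vector, compute for each node the attainable pairs
$$(\text{total load},\ \text{number of positive loads})\in\{0,\dots,n\}\times\{0,\dots,k\}.$$
At a leaf, add its facilities one at a time. At any other node, add its children one at a time. After finishing a node, discard the pairs that violate (2). Backtracking from the root gives $x$. A hierarchy has at most $k(\Lambda+1)$ nodes, so this takes polynomial time.

Lines 3 and 4 are one bipartite matching computation, with $x_i$ copies of facility $i$. Split and Carve also take polynomial time. By (4), $0\le\Phi\le4\Lambda kn$, so Lemma 6.5 limits the number of iterations to $O(H\Lambda kn)$. □

For the correct guess, Algorithm 3 therefore returns an assignment of radius $R=O(\log k\log\log k)$ in $G$. Its loads pass a hierarchy, so it uses at most $k$ facilities and satisfies every bound. This proves Theorem 3.1.

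## 7 Conclusion and Future Work

For the $k$-center objective, arbitrary load bounds can be satisfied exactly at a loss of $O(\log k\log\log k)$ in the radius. The loss is constant if the load intervals share a point, or if every upper bound is at least twice the corresponding lower bound.

The main open question is whether a constant factor is possible for arbitrary bounds. We have no super-constant hardness result. A second question is whether a polylogarithmic factor is possible for $k$-means with arbitrary bounds. Our method relies on guessing one radius for all clients, which is not possible for that objective.

## References

M. Adamczyk, J. Byrka, J. Marcinkowski, S. M. Meesum, and M. Włodarczyk. Constant-factor FPT approximation for capacitated k-median. In *ESA*, 2019.

S. Ahmadian and C. Swamy. Approximation algorithms for clustering problems with lower bounds and outliers. In *ICALP*, 2016.

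H.-C. An, A. Bhaskara, C. Chekuri, S. Gupta, V. Madan, and O. Svensson. Centrality of trees for capacitated k-center. *Mathematical Programming*, 154, 2015.

Anonymous. EL-Clustering: Clustering with equitable load constraints. Manuscript under double-blind review.

R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *SODA*, 2000.

M. Cygan, M. Hajiaghayi, and S. Khuller. LP rounding for k-centers with non-uniform hard capacities. In *FOCS*, 2012.

H. Dai and S. Li. Simpler algorithms for capacitated k-median with (1+ε)-violations using new inequalities. arXiv:2610.23348, 2026.

H. Ding, L. Hu, L. Huang, and J. Li. Capacitated center problems with two-sided bounds and outliers. In *WADS*, 2017.

J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69(3), 2004.

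Z. Friggstad, M. Rezapour, and M. R. Salavatipour. Approximating connected facility location with lower and upper bounds via LP rounding. In *SWAT*, 2016.

N. Gupta, S. Grover, and R. Dabas. Constant factor approximations for lower and upper bounded clusterings. arXiv:2203.14058, 2022.

S. Khuller and Y. J. Sussmann. The capacitated k-center problem. *SIAM Journal on Discrete Mathematics*, 13(3), 2000.

T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46(6), 1999.

H. Räcke. Minimizing congestion in general networks. In *FOCS*, 2002.

H. Räcke and C. Shah. Improved guarantees for tree cut sparsifiers. In *ESA*, 2014.

C. Rösner and M. Schmidt. Privacy preserving clustering with constraints. In *ICALP*, 2018.

M. Sekanina. On an ordering of the set of vertices of a connected graph. *Publ. Fac. Sci. Univ. Brno*, 412, 1960.

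## A Constant Factors for Two Classes of Bounds

Both parts of Theorem 3.2 begin in the same way. Delete from $G$ every facility with $U_i=0$ or $L_i>|N(i)|$, since $S^*$ uses none of them.

Treat each connected component separately, and let $k^*$ be the number of facilities that $S^*$ opens in it. Run the algorithm of An et al. (2015) in the metric of the component, with budgets $1,2,\dots$, until it returns radius at most $11$. Close any empty facilities. The resulting solution $S_U$ respects the upper bounds and opens at most $k^*$ facilities. We repair its lower bounds without increasing this number.

### A.1 The case $2L_i\le U_i$

Scan the facilities of $S_U$ by nonincreasing $U_i$. Make $i$ a *leader* if $N(i)$ is disjoint from the neighborhoods of all earlier leaders. Otherwise attach $i$ to an earlier leader whose neighborhood it meets. A leader, its attached facilities, and their clients form a *cell*.

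While a cell with leader $i$ has fewer than $L_i$ clients, transfer into it a client of $N(i)$ from another cell. Such a client exists because $|N(i)|\ge L_i$. The leaders' neighborhoods are disjoint, so each client moves at most once.

At the end, the number $n'$ of clients in a cell is at least its leader's lower bound. It is at most the cell's total capacity, since transfers never raise it above that lower bound.

In each cell, open the shortest nonempty prefix of its facilities, in scan order, whose capacity is at least $n'$. If this prefix is the leader alone, it is feasible. Otherwise the facilities before the last have total capacity below $n'$, and the last has capacity at most the leader's. The prefix then satisfies
$$\sum L_i\le\tfrac12\sum U_i<n'\le\sum U_i,$$
so the cell's clients can be divided among it within all bounds.

Facilities in one cell are within distance $4$ of each other, so the radius is at most $15$. This proves Theorem 3.2(a). □

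### A.2 The case $\max_iL_i\le\min_iU_i$

Let $m=\min_iU_i\ge1$, so load $m$ is permitted at every facility. In this section, $n$ is the number of clients in the component.

**Cells.** Choose a maximal set of clients at pairwise distance greater than $26$, and call them *representatives*. Assign each facility of $S_U$, with its clients, to a nearest representative. The resulting *cells* have diameter $O(1)$. Each cell contains every client within distance $2$ of its representative, because that client's facility is within distance $13$.

A cell is *light* if it has fewer than $m/2$ clients, and *heavy* otherwise. In each light cell, replace all facilities by one neighbor $i$ of the representative. This facility is not open in another cell. The cell contains $N(i)$, so the new load lies between $L_i$ and $m/2$.

**Blocks.** Call two cells adjacent if they contain clients at distance at most $2$. This graph of cells is connected. Link two heavy cells if they are at most four steps apart in it, and call the resulting connected classes *blocks*.

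Add to each block two light cells within two steps of it, or all such cells if there are fewer than two. No light cell is within two steps of two blocks. Light cells outside the blocks are already feasible.

A block that receives fewer than two light cells covers the whole component. To see this, consider the heavy cells of the block. Every other cell one or two steps from them is light, and a cell at two or more steps would yield two such cells.

**A linear order.** By Sekanina's theorem, the cells of a block can be ordered so that consecutive cells are $O(1)$ apart. List the facilities cell by cell, and the clients facility by facility. All but at most two cells contain at least $m/2$ clients. Hence clients that are $O(m)$ positions apart are at distance $O(1)$.

This gives the following rule.

> If we change the loads while preserving their total, and each prefix sum changes by $O(m)$, then assigning consecutive intervals of the client list gives radius $O(1)$.

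Indeed, every client is then within $O(m)$ positions of a former client of its new facility.

**The sweep.** Scan the facilities with load below $m$ in list order. If the block has two light cells, omit their facilities from the scan. Accumulate the scanned loads. Whenever the accumulated amount reaches $m$, give the current facility load $m$ and subtract $m$. Close the other scanned facilities.

This changes each prefix sum by less than $m$ and leaves a remainder $0\le e<m$. If $e=0$, we are done. If the block has two light cells, their facilities together have room for more than $m$ additional clients, and we divide $e$ between them.

Otherwise the block is the whole component and $e>0$. Every scanned load was below $m$, so some scanned facility was closed. Reopen one with load $e$. There are now $\kappa\le k^*$ open facilities, and all but one have load at least $m$.

If $n\ge\kappa m$, transfer $m-e$ units to the reopened facility from loads above $m$. All loads are then feasible, and the rule gives radius $O(1)$.

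**The remaining case: $(\kappa-1)m<n<\kappa m$.** Cut the client list into $\kappa$ *segments* of $m$ clients each, except for a shorter last one. Let $\Gamma$ be the bipartite graph joining each segment to all facilities, open or not, within a sufficiently large constant distance.

The current loads exceed $m$ by less than $m$ in total. So the $t$-th open facility is at distance $O(1)$ from the $t$-th segment, and $\Gamma$ has a matching that covers all segments.

**Lemma A.1.** *Some matching in $\Gamma$ covers all segments and uses facilities with $\sum L_i\le n$.*

*Proof.* Define the *shortfall* of a facility of $S^*$ as $m$ minus its load. In this component, the shortfalls sum to $k^*m-n\ge\kappa m-n$. Choose a minimal set $X$ of these facilities, all with positive shortfall, whose shortfalls total at least $\kappa m-n$.

By minimality, the total shortfall of $X$ is below $2m$. Also, removing any one facility from $X$ leaves a total load greater than $(|X|-1)m-(\kappa m-n)$. This load is at most $n$, so $|X|\le\kappa$.

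In $S^*$, a nonempty set $X'\subseteq X$ serves more than $(|X'|-2)m$ clients, and at least one. These clients meet at least $\max\{1,|X'|-1\}$ segments. Those segments and their neighbors in the list are all adjacent to $X'$ in $\Gamma$, and there are at least $|X'|$ of them. By Hall's theorem, $X$ can be matched into the segments.

Augmenting paths keep matched vertices matched. So this matching can be enlarged to one that covers all segments and still uses all of $X$. Each facility in $X$ has lower bound at most its load in $S^*$, and each other facility has lower bound at most $m$. Their sum is at most $\kappa m-(\kappa m-n)=n$. □

Compute a matching in $\Gamma$ that covers all segments and minimizes $\sum L_i$. Replace the open facilities by its $\kappa$ facilities. By Lemma A.1, $\sum L_i\le n<\kappa m$, so we can give them integer loads in $[L_i,m]$ that total $n$.

Order them by their segments and assign consecutive intervals of clients. The loads fall short of $m$ by less than $m$ in total, so each interval lies within $m$ positions of its segment. The radius is $O(1)$, which proves Theorem 3.2(b). □

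## B Modifications for Other Related Problems

Lemmas 6.1–6.5 use only condition (2) and the fact that $S^*$ has at most $k$ clusters of radius $1$. The permitted loads enter only in the dynamic program of Lemma 6.6.

### B.1 Arbitrary cluster sizes and a hard budget

Suppose each facility has a table of rational costs $g_i:\{0,\dots,n\}\to[0,\infty]$ with $g_i(0)=0$. A solution may use at most $k$ facilities, and $\sum_i g_i(x_i)$ must not exceed a given finite budget.

In Lemma 6.6, store the minimum cost of each attainable pair and test the budget at the root. The loads of $S^*$ still pass every hierarchy. We obtain a polynomial-time $O(\log k\log\log k)$-approximation for the radius that satisfies the budget exactly.

Setting $g_i(x)=\infty$ forbids load $x$. This covers arbitrary sets of permitted sizes, as well as **EL** constraints combined with a knapsack constraint on the open facilities.

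### B.2 Outliers

Suppose up to $z$ clients may be left unserved. For each client, add to $G$ a dummy facility of capacity $1$ adjacent only to that client. Let the dynamic program count real and dummy facilities separately, with limits $k$ and $z$.

The optimum now has at most $k+z$ clusters, so we set the parameters of Section 6 using $k+z$. Discard the clients that the output assigns to dummy facilities. Dummy vertices have degree one and shorten no path between real vertices. This gives a polynomial-time $O(\log(k+z)\log\log(k+z))$-approximation with at most $k$ open facilities, at most $z$ outliers, and no violated load bound.
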